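# On the Variance of Negative-Pair Similarities in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is run on mini-batches, and Lee et al. (2025) showed that this affects the optimal embeddings. With $n$ samples in fixed batches of size $m$ and embedding dimension $d\ge m-1$, the variance of negative-pair similarities lies between about $1/(nm)$ and $1/m$. We strengthen this theorem in two ways. First, we determine the exact set of attainable variances for all $n$, $m$ and $d\ge m-1$. It is an interval whose left endpoint has a closed form and is typically close to $1/d$. Second, we remove the assumptions on the dimension and on fixed batches, provided that the two views are identically distributed or the loss has within-view negatives. If batches are drawn from pools of $N$ samples, then at any fixed temperature every optimal encoder for the InfoNCE, SimCLR, DCL or DHEL loss is perfectly aligned and has variance $1/d+O(1/N+1/(md))$. The term $1/N$ is sharp.

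## 1. Introduction

Contrastive learning (CL) trains an encoder so that two views of one instance, a positive pair, receive similar embeddings, while views of different instances, a negative pair, do not. With $n$ instances and dimension $d\ge n-1$, the full-batch optimum is known: positive pairs coincide and every negative pair has similarity $-1/(n-1)$ (Lu & Steinerberger, 2022).

Lee et al. (2025, Theorem 5.5) described what changes when the data are split into fixed batches of size $m\le d+1$. Positive pairs stay aligned and the mean negative-pair similarity stays at $-1/(n-1)$. The variance, however, becomes positive and lies in

$$\left[\frac{n-m}{(m-1)(n-1)^2},\ \frac{n(n-m)}{(m-1)(n-1)^2}\right].\tag{1}$$

This theorem has three limitations. The endpoints differ by a factor of $n$, and the left one can be reached only if $d\ge n-n/m$. The hypothesis $m\le d+1$ excludes large batches. The batches are also frozen, whereas training usually resamples them.

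Our contributions address all three.

- **Exact range.** Under the hypotheses of (1), we find every attainable variance (Theorem 5.3). The lower bound improves strictly for every $d<n-n/m$, by a factor of order $nm/d$ when $d\ll n$.
- **Any dimension and any balanced schedule.** For softmax losses with identically distributed views or within-view negatives, optimal encoders are aligned and have variance $1/d+O(1/m)$. This holds in every dimension and for every batch distribution that uses all instances equally often (Theorem 5.4). The full-batch case is Theorem 5.1.
- **Resampled batches.** If batches are resampled inside pools of size $N$, the error drops to $O(1/N+1/(md))$. The order $1/N$ is attained for every batch size $m\ge3$ (Corollary 5.5).

## 2. Related Work

**Contrastive Loss.** We consider InfoNCE (van den Oord et al., 2018), SimCLR (Chen et al., 2020), DCL (Yeh et al., 2022), DHEL (Koromilas et al., 2024), and additive losses such as SigLIP (Zhai et al., 2023). The grouping into two families is from Lee et al. (2025).

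**Optimal Embedding Structures.** Wang & Isola (2020) and Lu & Steinerberger (2022) identified the uniform distribution as the optimum in the limit of infinitely many samples. Zhao et al. (2026) bound the limiting uniformity term from above by a kernel discrepancy. We need a bound in the opposite direction (Lemma A.1). For finite $n>d+1$, Jiang et al. (2024) and Alcala et al. (2026) study the codes that arise as the temperature vanishes, and Bangachev et al. (2025) treat a trainable temperature. Our results are for finite samples at a fixed temperature.

**Effect of Batching.** Cho et al. (2024) proved that averaging InfoNCE over all batches recovers the full-batch simplex when $d\ge n-1$. Koromilas et al. (2024) found the optimum of a single batch with $m\le d+1$ for a broad class of losses. The closest result to ours is (1).

**Sums of Projections.** We reduce the fixed-batch problem to minimizing $\operatorname{tr}(P_1+\dots+P_b)^2$ over orthogonal projections of equal rank. This is the fusion frame potential of Casazza & Fickus (2009), who showed that its minimizers split into tight pieces; see also Massey et al. (2010). Kruglyak et al. (2002) determined which scalar operators are sums of $b$ projections. Dykema et al. (2019) used that result for a related trace minimization. Casazza et al. (2011) decided when a tight family of equal rank exists, using two complement operations and the "spectral tetris" construction; see also Calderbank et al. (2011).

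These ingredients belong to the cited authors, and we reprove the real versions that we need. We combine them into a formula for the minimum that also covers the parameters with no tight family. We are not aware of an earlier statement of this formula.

## 3. Problem Setup

We use the model of Lee et al. (2025). Instance $i\in[n]$ produces two random views, which an encoder $f$ maps to unit vectors $u_i,v_i\in\mathbb R^d$. Different instances are augmented independently and have disjoint sets of views. The encoder is unrestricted. In particular, every configuration $W=(w_1,\dots,w_n)$ of unit vectors can be realized with $u_i=v_i=w_i$.

Let $I\subseteq[n]$ be a batch of size $m\ge2$. The pair $(c_1,c_2)\in\{(1,0),(0,1),(1,1)\}$ indicates whether cross-view and within-view negatives are used.

**Definition 3.1 (Softmax Loss).** For an inverse temperature $\beta>0$ and $c_0\in\{0,1\}$, let

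$$\ell(U_I,V_I)=\frac1m\sum_{i\in I}\log\Big(c_0+e^{-\beta u_i^\top v_i}\sum_{j\in I\setminus\{i\}}\big(c_1e^{\beta u_i^\top v_j}+c_2e^{\beta u_i^\top u_j}\big)\Big).$$

The loss is $\mathcal L(U_I,V_I)=\frac12\ell(U_I,V_I)+\frac12\ell(V_I,U_I)$. The choices $(c_0,c_1,c_2)=(1,1,0),(1,1,1),(0,1,1),(0,0,1)$ give InfoNCE, SimCLR, DCL and DHEL.

**Definition 3.2 (Additive Loss).** For continuous increasing functions $\phi,\psi$, the loss is

$$\mathcal L(U_I,V_I)=-\frac1m\sum_{i\in I}\phi(u_i^\top v_i)+\frac1{m(m-1)}\sum_{i\ne j\in I}\Big(c_1\psi(u_i^\top v_j)+c_2\frac{\psi(u_i^\top u_j)+\psi(v_i^\top v_j)}2\Big).$$

**Definition 3.3 (Schedule).** Let $m\le N\le n$. A *schedule with pool size $N$* first draws an $N$-element pool $J\subseteq[n]$ from any distribution with $\Pr(i\in J)=N/n$ for all $i$. It then draws $I$ uniformly among the $m$-element subsets of $J$. An encoder is *optimal* if it minimizes $R(f)=\mathbb E\,\mathcal L(U_I,V_I)$.

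The case $N=m$ contains every batch distribution that uses all instances equally often. Examples are a fixed partition and any finite number of reshuffled epochs. The case $N=n$ is the expected loss under uniformly random batches. A schedule is *sharded* if $J$ is a uniformly chosen block of a fixed partition.

We use two conditions.

- **(S)** The minimizers of the loss of one batch, over all unit vectors, are exactly those with $u_i=v_i$ and $u_i^\top u_j=-1/(m-1)$ for $i\ne j$.
- **(V)** The two views of each instance have the same distribution, or $c_2=1$.

Condition (S) is the conclusion of Theorem 5.1 of Lee et al. (2025) for $m\le d+1$ samples. It is the only property of the loss that their proof of (1) uses. It holds for the four named softmax losses; see also Koromilas et al. (2024). Condition (V) holds for every loss in unimodal CL with one augmentation pipeline.

## 4. Similarities of Embedding Pairs

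**Definition 4.1 (Lee et al., 2025).** For a uniformly random ordered pair $i\ne j$ in $[n]$, put $s_{\rm pos}=u_i^\top v_i$ and $s_{\rm neg}=u_i^\top v_j$. The randomness includes the augmentations.

**Reference Values.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, with first coordinate $\xi$. Put

$$\mu_k=\mathbb E\,\xi^k,\qquad \kappa=\mathbb E\,e^{\beta\xi},\qquad A_k=2+k!\,\kappa\,\beta^{-k}.$$

Then $\mu_1=0$ and $\mu_2=1/d$. Since $\kappa\le e^\beta$, each $A_k$ is bounded independently of $d$. The odd moments vanish and $\mu_{2k}\le(2k-1)!!/d^k$, so we also have $\log\kappa\le\beta^2/(2d)$.

**Variance as a Dimension.** Define the decreasing function

$$\mathcal V(x)=\frac n{n-1}\Big(\frac1x-\frac1{n-1}\Big).$$

For an integer $x$, this is the variance of $s_{\rm neg}$ when aligned, centered embeddings are isotropic in an $x$-dimensional subspace. With $b=n/m$ batches, the interval (1) equals $[\mathcal V(n-b),\mathcal V(m-1)]$.

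## 5. Behavior of Optimal Embeddings

We begin with full batches and then turn to mini-batches. All proofs are in Appendix A.

### 5.1 Full-Batch Contrastive Learning

**Theorem 5.1.** *Consider a softmax loss under (V), with $m=n$ and any $d\ge1$. Every optimal encoder has $s_{\rm pos}=1$ almost surely, and for all $k\ge1$,*

$$-\frac1{n-1}\le\mathbb E[s_{\rm neg}^k]-\mu_k\le\frac{A_ke^{2\beta}}n.$$

Thus the full-batch variance is $1/d+O_\beta(1/n)$ in every dimension. The rate is sharp uniformly in $d$, since the variance is zero at $d=n-1$. When $d\ll n$, mini-batch training should therefore be compared with the baseline $1/d$.

### 5.2 Mini-Batch Contrastive Learning

The answer for fixed batches involves the following set, due to Kruglyak et al. (2002). Put $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $b\ge4$, define

$$\alpha_0=0,\qquad\alpha_1=1,\qquad\alpha_{j+2}=1+\frac1{b-1-\alpha_j}.$$

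This sequence increases to $\alpha_\infty=\frac12\big(b-\sqrt{b^2-4b}\big)$. Put

$$\Sigma_b=\{\alpha_j:j\ge0\}\ \cup\ [\alpha_\infty,\,b-\alpha_\infty]\ \cup\ \{b-\alpha_j:j\ge0\}.$$

**Definition 5.2 (Effective Dimension).** For $d\ge m-1$, let $\alpha=b(m-1)/d$. Let $\alpha_-$ be the largest point of $\Sigma_b$ that is at most $\alpha$, and $\alpha_+$ the smallest that is at least $\alpha$. Set

$$d_{\rm eff}=\frac{d\,\alpha^2}{\alpha^2+(\alpha-\alpha_-)(\alpha_+-\alpha)}.$$

**Theorem 5.3 (Exact Range for Fixed Batches).** *Partition $n=bm$ instances into $b\ge2$ fixed batches of size $m$. Assume $d\ge m-1$ and (S). Every optimal encoder has $s_{\rm pos}=1$ almost surely and $\mathbb E[s_{\rm neg}]=-1/(n-1)$. Moreover,*

$$\big\{\operatorname{Var}[s_{\rm neg}]: f\text{ is optimal}\big\}=\big[\mathcal V(d_{\rm eff}),\ \mathcal V(m-1)\big].$$

The alignment, the mean and the right endpoint are as in Lee et al. (2025). The left endpoint has three regimes.

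- If $d\ge n-b$, then $d_{\rm eff}=n-b$. Their necessary condition for reaching the left endpoint of (1) is therefore also sufficient.
- If $\alpha\in\Sigma_b$, then $d_{\rm eff}=d$, and fixed batches can meet the bound $\mathcal V(d)$ that follows from Welch (1974). This happens whenever $d^2\le b(m-1)(d-m+1)$ or $d=m-1$, and hence whenever $b\ge d+2$.
- In all remaining cases $d_{\rm eff}<d<n-b$. The true minimum then exceeds both the Welch bound and the left endpoint of (1).

The next theorem needs neither $d\ge m-1$ nor fixed batches.

**Theorem 5.4 (Any Dimension and Any Schedule).** *Consider a softmax loss under (V), any $d\ge1$, and any schedule with pool size $N$. Suppose $m\ge3$ or $N=m$, and put*

$$\varepsilon=\frac{e^{2\beta}}N+\mathbf 1_{\{N>m\}}\,\frac{e^{6\beta}}{m-1}\Big(\frac{\beta^2}d+\frac{2\beta}{N-1}\Big).$$

*Every optimal encoder has $s_{\rm pos}=1$ almost surely, and for all $k\ge1$,*

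$$-\frac1{n-1}\le\mathbb E[s_{\rm neg}^k]-\mu_k\le A_k\,\varepsilon.\tag{2}$$

*In particular, for a constant $C_\beta$ depending only on $\beta$,*

$$\Big|\operatorname{Var}[s_{\rm neg}]-\frac1d\Big|\le C_\beta\Big(\frac1N+\frac1{md}\Big).\tag{3}$$

**Corollary 5.5 (Sharpness).** *In Theorem 5.4, suppose that the schedule is sharded, with $b=n/N\ge2$ pools and $3\le m\le N\le d+1$. Then the set of attainable variances is exactly the interval of Theorem 5.3, with $m$ replaced by $N$.*

For $d\ge4N$, the right endpoint satisfies $\mathcal V(N-1)-1/d\ge1/(4N)$. Hence the term $1/N$ in (3) cannot be improved uniformly in $d$.

**Effect of Batch Size.** A fixed partition has $N=m$, so (1) cannot distinguish batch size from pool size. Our results separate them. In Corollary 5.5 the attainable variances do not depend on $m$ at all. With uniformly random batches and $n\ge md$, the variance is $(1+O_\beta(1/m))/d$. An excess of order $1/m$, which frozen batches permit when $d\gg m$, thus shrinks by a factor of order $d$ under resampling.

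**Additive Losses.** For the second family we obtain the upper bound up to a constant factor.

**Proposition 5.6.** *Consider an additive loss under (V), with $\phi$ strictly increasing and $0<h\le\psi''\le H$ on $[-1,1]$. For any $d$ and any schedule with pool size $N$, every optimal encoder has $s_{\rm pos}=1$ almost surely and*

$$\operatorname{Var}[s_{\rm neg}]\le\frac H{hd}+\frac1N+\frac{2\psi'(0)}{h(N-1)}.$$

## 6. Numerical Illustration

The values below are evaluations of our formulas; we ran no training experiments. The first table takes $n=51{,}200$ and $d=128$.

| $m$ | Lower bound in (1) | Exact minimum | Exact maximum |
|---|---|---|---|
| 32 | $6.3\times10^{-7}$ | $7.79\times10^{-3}$ | $3.22\times10^{-2}$ |
| 64 | $3.1\times10^{-7}$ | $7.79\times10^{-3}$ | $1.59\times10^{-2}$ |
| 128 | $1.5\times10^{-7}$ | $7.79\times10^{-3}$ | $7.85\times10^{-3}$ |

At $m=128$, the variance is determined to within one percent, whereas (1) leaves a factor of $51{,}200$.

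The second table takes $b=3$ and $m=5$. It shows the correction caused by the gaps of $\Sigma_b$.

| $d$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| $d_{\rm eff}$ | 4 | 24/5 | 6 | 48/7 | 8 | 96/11 | 48/5 | 32/3 | 12 |

## 7. Conclusion

We determined the attainable variances of negative-pair similarities exactly, throughout the range covered by Lee et al. (2025). Beyond that range, softmax losses give variance $1/d$ up to an error governed by the pool size and by $1/(md)$.

Several limits remain. The constants in Theorem 5.4 are exponential in $\beta$, and we do not know whether its term $1/(md)$ is needed. Condition (V) excludes InfoNCE with differently distributed views, which we treat only in Theorem 5.3. All results concern global optima over unrestricted encoders, and trained networks may be far from these.

## References

- Alcala, Andreeva, Kobzar, Mixon, Na, Sule, Xie (2026). Neural collapse in the orthoplex regime. arXiv:2603.20587.
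- Bangachev, Bresler, Noman, Polyanskiy (2025). Global minimizers of sigmoid contrastive loss. arXiv:2509.18552.
- Calderbank, Casazza, Heinecke, Kutyniok, Pezeshki (2011). Sparse fusion frames: existence and construction. *Adv. Comput. Math.*
- Casazza, Fickus (2009). Minimizing fusion frame potential. *Acta Appl. Math.*
- Casazza, Fickus, Mixon, Wang, Zhou (2011). Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.*
- Chen, Kornblith, Norouzi, Hinton (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- Cho, Sreenivasan, et al. (2024). Mini-batch optimization of contrastive loss. arXiv:2307.05906.
- Dykema, Paulsen, Prakash (2019). Non-closure of the set of quantum correlations via graphs. *Comm. Math. Phys.*
- Feydy, Séjourné, Vialard, Amari, Trouvé, Peyré (2019). Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*.
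- Jiang, Zhou, Wang, Qu, Mixon, You, Zhu (2024). Generalized neural collapse for a large number of classes. arXiv:2310.05351.
- Koromilas, Bouritsas, Giannakopoulos, Nicolaou, Panagakis (2024). Bridging mini-batch and asymptotic analysis in contrastive learning. arXiv:2405.18045.
- Kruglyak, Rabanovich, Samoilenko (2002). On sums of projections. *Funct. Anal. Appl.*
- Lee, Lim, Lee, Sohn (2025). On the similarities of embeddings in contrastive learning. *ICML*; arXiv:2506.09781.
- Lu, Steinerberger (2022). Neural collapse with cross-entropy loss. arXiv:2012.08465.
- Massey, Ruiz, Stojanoff (2010). The structure of minimizers of the frame potential on fusion frames. arXiv:0811.3159.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
- Sidelnikov (1974). New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Math. USSR Sb.*
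- Sinkhorn (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*
- Wang, Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
- Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*.
- Yeh, Hong, Hsu, Liu, Chen, LeCun (2022). Decoupled contrastive learning. *ECCV*.
- Zhai, Mustafa, Kolesnikov, Beyer (2023). Sigmoid loss for language image pre-training. *ICCV*.
- Zhao, Chen, Zhang, Zou, Che (2026). Shared Gaussianization: what Gaussian regularizers certify about contrastive learning, and what they miss. arXiv:2610.10299.

## Appendix A. Proofs

### A.1 Proofs for Moments and Alignment

Fix unit vectors $w_i$ and write $g_{ij}=w_i^\top w_j$. For a probability vector $p$, let

$$D_k(p)=\Big\|\sum_ip_iw_i^{\otimes k}-\mathbb E\,\omega^{\otimes k}\Big\|.$$

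Expanding the square gives the identity behind the inequality of Sidelnikov (1974):

$$D_k(p)^2=\sum_{i,j}p_ip_jg_{ij}^k-\mu_k\in[0,1].\tag{4}$$

Write $D_k(J)$ when $p$ is uniform on $J$. Under any schedule, the uniform distribution on $[n]$ is the mean of the uniform distributions on the pools. Convexity gives

$$D_k([n])^2\le\mathbb E_J\,D_k(J)^2.\tag{5}$$

Let $M_k=n^{-2}\sum_{i,j}g_{ij}^k=\mu_k+D_k([n])^2$, which lies in $[0,1]$. If $U=V=W$ almost surely, removing the diagonal terms gives

$$\mathbb E[s_{\rm neg}^k]=\mathbb E\Big[M_k-\frac{1-M_k}{n-1}\Big].\tag{6}$$

The following lemma uses matrix scaling (Sinkhorn, 1964) to pass from a sum of logarithms to a kernel energy. A similar reweighting appears in Feydy et al. (2019).

**Lemma A.1.** *For any set $J$ of $N$ indices and any $k\ge1$,*

$$D_k(J)^2\le A_k\,\mathcal U(J),\qquad\text{where}\quad\mathcal U(J)=\frac1N\sum_{i\in J}\log\Big(\frac1{N\kappa}\sum_{j\in J}e^{\beta g_{ij}}\Big).$$

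*Proof.* Put $K_{ij}=e^{\beta g_{ij}}$ for $i,j\in J$, and $E(p)=p^\top Kp$. By (4), every probability vector satisfies

$$E(p)=\kappa+\sum_{l\ge1}\frac{\beta^l}{l!}D_l(p)^2\ge\kappa\big(1+qD_k(p)^2\big),\qquad q=\frac{\beta^k}{k!\,\kappa}.$$

The function $\log E(p)-\frac2N\sum_i\log p_i$ is invariant under scaling of $p$ and tends to infinity at the boundary of the probability simplex. It therefore has a minimizing probability vector $p>0$, at which its gradient vanishes. This says $Np_i(Kp)_i=E(p)$. Hence the symmetric matrix $\pi_{ij}=Np_iK_{ij}p_j/E(p)$ is doubly stochastic.

By Jensen's inequality,

$$\log\sum_jK_{ij}=\log\sum_j\pi_{ij}\frac{E(p)}{Np_ip_j}\ge\log\frac{E(p)}N-\log p_i-\sum_j\pi_{ij}\log p_j.$$

Average over $i$, and let $\delta=\sum_i|p_i-1/N|$. Pinsker's inequality and $\log(1+x)\ge x/(1+x)$ give

$$\mathcal U(J)\ge\log\frac{E(p)}\kappa-\frac2N\sum_i\log(Np_i)\ge\frac q{1+q}D_k(p)^2+\delta^2.$$

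The triangle inequality gives $D_k(J)\le D_k(p)+\delta$. By Cauchy–Schwarz, $D_k(J)^2\le\big(\frac{1+q}q+1\big)\mathcal U(J)=A_k\,\mathcal U(J)$. ∎

**Lemma A.2.** *Assume (V), and let the loss be a softmax loss or an additive loss with $\phi$ strictly increasing. For any schedule, every optimal encoder almost surely has $U=V$, with $U$ a minimizer of $R_0(W)=\mathbb E_I\,\mathcal L(W_I,W_I)$.*

*Proof.* Let $\mathcal L^\circ$ be the loss with every positive similarity $u_i^\top v_i$ replaced by $1$. Then $\mathcal L\ge\mathcal L^\circ$, strictly unless $u_i=v_i$ for all $i\in I$. We construct a random configuration $W$ such that, for every batch $I$,

$$\mathbb E\,\mathcal L^\circ(U_I,V_I)\ge\mathbb E\,\mathcal L(W_I,W_I).$$

- If $(c_1,c_2)=(1,0)$, take $W=U$. Each summand of $\mathcal L^\circ$ involves at most one view of each instance. By (V) and independence across instances, replacing each $v_j$ by $u_j$ preserves its distribution.
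- If $(c_1,c_2)=(0,1)$, choose $W=U$ or $W=V$ with one fair coin. Equality holds.
- If $(c_1,c_2)=(1,1)$, choose each $w_i\in\{u_i,v_i\}$ with an independent fair coin. For an additive loss, equality holds. For a softmax loss, consider the $i$-th logarithm and condition on $U$, $V$ and the $i$-th coin. By concavity, averaging the other coins inside the logarithm can only increase it. The result is the summand of $\mathcal L^\circ$ anchored at $w_i$.

It follows that $R(f)\ge\mathbb E\,R_0(W)\ge\min R_0$. An encoder that is constant on each instance attains $\min R_0$, so an optimal encoder has equality throughout. Every instance belongs to the batch with positive probability, so $U=V$ almost surely. Finally, $\mathbb E\,R_0(U)=R(f)=\min R_0$. ∎

### A.2 Proofs for Fixed Batches

All projections are orthogonal and act on real spaces of finite positive dimension. Call $(P_1,\dots,P_b)$ *$\lambda$-tight* if $\sum_kP_k=\lambda\,\mathrm{Id}$. Call $(d,r)$ *realizable* if $\mathbb R^d$ carries a tight family of $b$ projections of rank $r$. Taking traces shows that $\lambda=br/d$ in this case.

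**Lemma A.3 (Complements).** *Let a family on $\mathbb R^d$ with ranks $r_k$ be $\lambda$-tight.*

1. *There is a $(b-\lambda)$-tight family on $\mathbb R^d$ with ranks $d-r_k$.*
2. *If $\lambda>1$, there is a $\frac\lambda{\lambda-1}$-tight family with ranks $r_k$ in dimension $\sum_kr_k-d$.*

*Proof.* For part 1, take $\mathrm{Id}-P_k$.

For part 2, choose an orthonormal basis of each range, and let $G$ be the Gram matrix of all these vectors. Its diagonal blocks are identities, and $G/\lambda$ is a projection of rank $d$. The matrix $(\lambda\,\mathrm{Id}-G)/(\lambda-1)$ also has identity diagonal blocks. It equals $\frac\lambda{\lambda-1}$ times a projection of rank $\sum_kr_k-d=(\lambda-1)d>0$. It is therefore the Gram matrix of $b$ orthonormal systems whose spans form the required family. ∎

**Lemma A.4.** *If a $\lambda$-tight family of $b\ge2$ projections exists, then $\lambda\in\Sigma_b$.*

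*Proof.* Clearly $0\le\lambda\le b$. A nonzero sum of projections has norm at least $1$, so $\lambda\notin(0,1)$. If $1<\lambda<b/(b-1)$, Lemma A.3(2) would give a constant larger than $b$, which is impossible. Together with the symmetry $\lambda\mapsto b-\lambda$, this settles $b=2,3$.

Let $b\ge4$ and $\Phi(x)=1+1/(b-1-x)$. The fixed points of $\Phi$ solve $x^2-bx+b=0$, and the smaller one is $\alpha_\infty\in(1,2]$. The map $\Phi$ is strictly increasing on $[0,\alpha_\infty]$, and $\alpha_0<\alpha_1<\alpha_2=b/(b-1)$. Hence $\alpha_j$ increases strictly to $\alpha_\infty$.

We have excluded $(\alpha_0,\alpha_1)$ and $(\alpha_1,\alpha_2)$. A constant $\lambda\in(\alpha_{j+2},\alpha_{j+3})$ would yield, by Lemma A.3, the constant

$$b-\frac\lambda{\lambda-1}=\Phi^{-1}(\lambda)\in(\alpha_j,\alpha_{j+1}).$$

Induction excludes every gap below $\alpha_\infty$. Symmetry excludes the gaps above $b-\alpha_\infty$. ∎

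**Lemma A.5.** *If $b\ge4$ and $br/d\in[\alpha_\infty,b-\alpha_\infty]$, then $(d,r)$ is realizable.*

*Proof.* The hypothesis is equivalent to $Q(d,r):=d^2-bdr+br^2\le0$, and it implies $0<r<d<br$. The involutions $(d,r)\mapsto(d,d-r)$ and $(d,r)\mapsto(br-d,r)$ preserve $Q$. By Lemma A.3 they also preserve realizability. The first decreases $d+r$ when $2r>d$, and the second does so when $2d>br$. By induction on $d+r$, we may assume that $\alpha=br/d$ lies in $[2,b/2]$.

We now apply spectral tetris. Write $l\alpha=a_l+x_l$ with $a_l=\lfloor l\alpha\rfloor$. Then $a_l\ge a_{l-1}+2$, $a_d=br$ and $x_d=0$. Define unit vectors $z_1,\dots,z_{br}$ as follows. For $1\le l<d$, let $z_{a_l+1}$ and $z_{a_l+2}$ be

$$\sqrt{x_l/2}\;e_l\pm\sqrt{1-x_l/2}\;e_{l+1}.$$

For $1\le l\le d$ and every remaining index $j\in(a_{l-1},a_l]$, let $z_j=e_l$.

The off-diagonal terms of $\sum_jz_jz_j^\top$ cancel. Its first diagonal entry is $a_1+x_1=\alpha$. For $l\ge2$, its $l$-th diagonal entry is

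$$(2-x_{l-1})+(a_l-a_{l-1}-2)+x_l=\alpha.$$

Coordinate $l$ is used only by indices in $[a_{l-1}+1,a_l+2]$. This range contains at most $\lceil b/2\rceil+2\le b$ integers. Hence vectors whose indices are distinct and congruent modulo $b$ have disjoint supports. The $b$ residue classes are orthonormal systems of size $r$, and their spans form a tight family. ∎

**Proposition A.6.** *Let $b\ge2$, $1\le r\le d$ and $\alpha=br/d$, with $\alpha_\pm$ as in Definition 5.2. Over all sums $S=P_1+\dots+P_b$ of rank-$r$ projections on $\mathbb R^d$,*

$$\min\operatorname{tr}S^2=d\big(\alpha^2+(\alpha-\alpha_-)(\alpha_+-\alpha)\big).$$

*Proof.* Since $\operatorname{tr}S=d\alpha$,

$$\operatorname{tr}S^2-d\big(\alpha^2+(\alpha-\alpha_-)(\alpha_+-\alpha)\big)=\operatorname{tr}\big[(S-\alpha_-\mathrm{Id})(S-\alpha_+\mathrm{Id})\big].\tag{7}$$

*Lower bound.* A minimizer exists by compactness. Replace $P_k$ by $e^{sB}P_ke^{-sB}$, with $B$ antisymmetric. The derivative of $\operatorname{tr}S^2$ at $s=0$ is $2\operatorname{tr}(B[P_k,S])$, and it must vanish. Taking $B=[P_k,S]$ shows that $P_k$ commutes with $S$.

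On an eigenspace of $S$ with eigenvalue $\lambda$, the $P_k$ therefore restrict to a $\lambda$-tight family. Lemma A.4 gives $\lambda\in\Sigma_b$, so $\lambda\notin(\alpha_-,\alpha_+)$. Hence (7) is nonnegative.

*Attainment.* It suffices to find $S$ with spectrum contained in $\{\alpha_-,\alpha_+\}$. The set $\Sigma_b$ is symmetric about $b/2$. Passing to the projections $\mathrm{Id}-P_k$, and allowing $r=0$, we may assume $\alpha\le b/2$. Lemma A.5 covers $b\ge4$ with $\alpha\ge\alpha_\infty$.

In all other cases $\alpha_j\le\alpha\le\alpha_{j+1}$ for some $j$. For $b=2$ we use only $\alpha_0=0$ and $\alpha_1=1$, and for $b=3$ we also use $\alpha_2=3/2$. Define integer vectors

$$y_0=(1,0),\qquad y_1=(b,1),\qquad y_{j+2}=Ty_j,\qquad T(d,r)=\big((b-1)d-br,\ d-r\big).$$

The zero projections realize $y_0$, and the coordinate axes of $\mathbb R^b$ realize $y_1$. The map $T$ is part 1 of Lemma A.3 followed by part 2. By induction, each $y_j$ that we use is realizable with constant $\alpha_j$.

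We have $y_2=(b-1,1)$, so $\det(y_0,y_1)=\det(y_1,y_2)=1$. Since $\det T=1$, every consecutive pair $y_j,y_{j+1}$ is a basis of $\mathbb Z^2$. The condition $\alpha_j\le br/d\le\alpha_{j+1}$ places $(d,r)$ in the cone that they span. Hence

$$(d,r)=\nu y_j+\nu'y_{j+1}$$

with nonnegative integers $\nu,\nu'$. Take the orthogonal direct sum of $\nu$ copies of the first family and $\nu'$ copies of the second. If $\alpha$ is an endpoint, one coefficient vanishes and $S=\alpha\,\mathrm{Id}$. Otherwise the spectrum is $\{\alpha_j,\alpha_{j+1}\}=\{\alpha_-,\alpha_+\}$. ∎

**Proof of Theorem 5.3.** The batches are disjoint. By (S), an encoder is optimal exactly when every batch is almost surely an aligned regular simplex. The vectors $w_i=u_i=v_i$ of a batch are then independent and sum to zero, so each is almost surely constant.

Put $r=m-1$. The Gram matrix of a batch is $\frac mr(\mathrm{Id}-\frac1m\mathbf 1\mathbf 1^\top)$. Hence batch $k$ satisfies $\sum_iw_iw_i^\top=\frac mrP_k$, where $P_k$ is the rank-$r$ projection onto its span. Every choice of such projections arises from an optimal encoder.

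With $S=\sum_kP_k$, we have $M_1=0$ and $M_2=\operatorname{tr}S^2/(br)^2$. By (6),

$$\mathbb E[s_{\rm neg}]=-\frac1{n-1},\qquad\operatorname{Var}[s_{\rm neg}]=\mathcal V\Big(\frac{(br)^2}{\operatorname{tr}S^2}\Big).$$

Since $br=d\alpha$, Proposition A.6 shows that the minimum variance is $\mathcal V(d_{\rm eff})$. Also $\operatorname{tr}P_kP_l\le r$, with equality when $P_k=P_l$. Thus the maximum of $\operatorname{tr}S^2$ is $b^2r$, and the maximum variance is $\mathcal V(r)$. The variance is continuous on a product of Grassmannians, which is connected, so every intermediate value occurs. ∎

### A.3 Proofs for General Schedules

**Proof of Theorems 5.1 and 5.4.** Theorem 5.1 is the case $m=N=n$. Lemma A.2 gives alignment, and it remains to study a minimizer $W$ of $R_0$.

Draw $J$ and $I$ from the schedule, and draw $i$ uniformly from $I$. Then $i$ is uniform in $J$. Given $(J,i)$, the set $I\setminus\{i\}$ is a uniform $(m-1)$-element subset of $J\setminus\{i\}$. Put

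$$X=\frac1{m-1}\sum_{j\in I\setminus\{i\}}e^{\beta g_{ij}},\qquad Y=\frac1{N-1}\sum_{j\in J\setminus\{i\}}e^{\beta g_{ij}}=\mathbb E[X\mid J,i].$$

Let $\bar g$ and $\sigma^2$ be the mean and variance of $g_{ij}$ for $j$ uniform in $J\setminus\{i\}$.

*Step 1: comparison with random embeddings.* Up to an additive constant,

$$R_0(W)=\mathbb E\log(\eta+X),\qquad\eta=\frac{c_0e^\beta}{(c_1+c_2)(m-1)}\ge0.$$

For independent uniform $w_i$, the mean of this expression is at most $\log(\eta+\kappa)$, by concavity. The minimizer does at least as well. The function $x\mapsto\log(\eta+e^x)$ is convex and strictly increasing, so Jensen's inequality gives

$$\mathbb E\log X\le\log\kappa.\tag{8}$$

If $N=m$, then $X=Y$ and we go directly to Step 4. Steps 2 and 3 assume $m\ge3$.

*Step 2: a first bound on $\sigma^2$.* For $x_1,\dots,x_{m-1}\in[-1,1]$, let $F(s)=\log\big(\frac1{m-1}\sum_je^{sx_j}\big)$. For $0\le s\le\beta$, the derivative $F''(s)$ is the variance of the $x_j$ under weights that are each at least $e^{-2\beta}/(m-1)$. Hence

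$$F(\beta)\ge\beta\operatorname{mean}(x)+\tfrac12\beta^2e^{-2\beta}\operatorname{var}(x).$$

Apply this to $(g_{ij})_{j\in I\setminus\{i\}}$. Given $(J,i)$, the empirical variance of this sample has expectation $\frac{m-2}{m-1}\cdot\frac{N-1}{N-2}\,\sigma^2\ge\sigma^2/2$. Therefore

$$\mathbb E\log X\ge\beta\,\mathbb E\bar g+\tfrac14\beta^2e^{-2\beta}\,\mathbb E\sigma^2,\tag{9}$$

where

$$\mathbb E\bar g=\frac{\mathbb E\|\sum_{j\in J}w_j\|^2-N}{N(N-1)}\ge-\frac1{N-1}.\tag{10}$$

Combining (8)–(10) with $\log\kappa\le\beta^2/(2d)$ gives

$$\mathbb E\sigma^2\le\frac{2e^{2\beta}}{\beta^2}\Big(\frac{\beta^2}d+\frac{2\beta}{N-1}\Big).\tag{11}$$

*Step 3: from the batch to the pool.* Both $X$ and $Y$ are at least $e^{-\beta}$, so Taylor's theorem gives

$$\log X\ge\log Y+\frac{X-Y}Y-\frac{e^{2\beta}}2(X-Y)^2.$$

The map $x\mapsto e^{\beta x}$ is $\beta e^\beta$-Lipschitz on $[-1,1]$. Sampling without replacement does not increase the variance of a sample mean. Hence $\operatorname{Var}[X\mid J,i]\le\beta^2e^{2\beta}\sigma^2/(m-1)$. Taking expectations and using (8) and (11),

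$$\mathbb E\log Y\le\log\kappa+\frac{e^{6\beta}}{m-1}\Big(\frac{\beta^2}d+\frac{2\beta}{N-1}\Big).$$

*Step 4: moments.* Restoring the diagonal term gives

$$\frac1N\sum_{j\in J}e^{\beta g_{ij}}=\frac{(N-1)Y+e^\beta}N\le Y\Big(1+\frac{e^{2\beta}}N\Big).$$

In both cases, $\mathbb E_J\,\mathcal U(J)\le\varepsilon$. Lemma A.1 and (5) give $0\le M_k-\mu_k\le A_k\varepsilon$. This holds for every minimizer $W$, so (6) gives (2).

Finally, $(\mathbb E s_{\rm neg})^2\le|\mathbb E s_{\rm neg}|$. The cases $k=1,2$ of (2) yield

$$\Big|\operatorname{Var}[s_{\rm neg}]-\frac1d\Big|\le\frac2{n-1}+(A_1+A_2)\varepsilon,$$

which implies (3). ∎

**Proof of Corollary 5.5.** The objective $R_0$ is an average of terms that depend on disjoint pools. By Jensen's inequality, (9) and (10), the term $\mathbb E[\log(\eta+X)\mid J]$ of one pool is at least $\log(\eta+e^{-\beta/(N-1)})$. A regular simplex attains this value, and one exists because $d\ge N-1$.

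Conversely, equality forces $\sum_{j\in J}w_j=0$ and $\sigma^2=0$ for every $i\in J$. These conditions give $g_{ij}=-1/(N-1)$ for all distinct $i,j\in J$. By Lemma A.2, the optimal encoders are exactly those that make every pool an aligned regular simplex. The proof of Theorem 5.3 now applies with $N$ in place of $m$. ∎

**Proof of Proposition 5.6.** Lemma A.2 gives alignment. Let $g=g_{ij}$, where $(i,j)$ is a uniform pair of distinct indices in the random pool. Then $R_0(W)=-\phi(1)+(c_1+c_2)\,\mathbb E\psi(g)$. Comparing a minimizer with independent uniform vectors gives

$$\psi(0)+\psi'(0)\,\mathbb Eg+\frac h2\,\mathbb Eg^2\le\mathbb E\psi(g)\le\mathbb E\psi(\xi)\le\psi(0)+\frac H{2d}.$$

By (10) and $\psi'(0)\ge0$,

$$\mathbb Eg^2\le\frac H{hd}+\frac{2\psi'(0)}{h(N-1)}.$$

By (4) and (5), $M_2\le1/N+\mathbb Eg^2$. By (6), $\operatorname{Var}[s_{\rm neg}]\le\mathbb E[s_{\rm neg}^2]\le\mathbb EM_2$, which completes the proof. ∎
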